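# The Downside of Complexity in Return Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a market timer who trades on a least squares forecast lose money on average when the market never changes? We show that she can, and we compute by how much. With conditional Sharpe ratios bounded by $\mu$ and $c$ signals per observation, the worst Sharpe ratio of ridge timing across i.i.d. markets tends to $-\mu\sqrt{c/e}$ for $c\le 1$ and to $-\mu e^{-1/(2c)}$ for $c\ge 1$. Dividing the forecast by its Bayesian predictive variance removes the expected loss in every such market and at every sample size. With an intercept, the corrected strategy profits from any predictability, linear or not.

**Keywords:** Market timing, ridge regression, estimation risk, missing mass, distribution-free bounds
**JEL:** C11, C58, G11, G17

## 1 Introduction

Heavily parameterized return forecasts often have a negative out-of-sample $R^2$. Kelly, Malamud, and Zhou (2024, henceforth KMZ) argue that investors need not be alarmed by this. In their model, estimation error adds volatility to a timing strategy, but the expected return stays positive at every level of complexity and shrinkage. Their proof averages over a rotationally symmetric coefficient vector. An investor, however, faces one particular market.

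Consider an investor who regresses returns on $P$ signals using $T$ observations and holds a position equal to her forecast. Observations are independent and identically distributed, so the future is statistically the same as the past. Returns are volatility-standardized, and the conditional Sharpe ratio never exceeds $\mu$ in absolute value. Nothing else is known. How low can her Sharpe ratio be?

The answer is negative and has a closed form. As $P/T\to c$, the worst case is

$$
-\mu\sqrt{M(c)},\qquad M(c)=\max_{0\le q\le 1}q\,e^{-q/c}=\begin{cases}c/e,&c\le 1,\\ e^{-1/c},&c\ge 1.\end{cases}\tag{1}
$$

No strategy whatsoever can fall below $-\mu$. Least squares can get 61% of the way there at $c=1$ and 95% of the way at $c=10$, even when the linear model is correctly specified. The lower bound holds in finite samples, for every ridge penalty, with $c=(P+1)/T$.

Our second result removes the loss. Divide the forecast by the predictive variance that a Bayesian with a Gaussian prior would compute. The expected return is then nonnegative in every i.i.d. market, however wrong the prior and the likelihood are. Up to scale, no other continuous function of that variance gives this guarantee. If the regression has an intercept, the expected return is strictly positive whenever returns are predictable from the signals in any way, even if every population regression coefficient is zero.

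Both results have the same origin. Ridge regression discounts unusual months when it learns, but it trades unusual months at full size. If the months it learns from differ from the months it bets on, it can learn the wrong sign. In the KMZ environment all months are asymptotically equally unusual, so the mismatch never appears.

The proofs use no random matrix theory. They rest on a sum-of-squares identity for the hat matrix and on a sharp inequality for the gap between in-sample and out-of-sample returns.

The closest work in finance extends or challenges KMZ. Kelly and Malamud (2025) allow deterministic coefficients. Dörsek (2026) proves that ridge timing becomes optimal in a fixed infinite-dimensional linear model as the sample grows. Coqueret and Laguerre (2026) obtain negative expected returns when coefficients change between training and trading. Nagel (2025) shows that short-window random feature strategies behave like momentum and so suffer when returns reverse. These two sources of loss, parameter change and serial dependence, are absent here. To our knowledge, neither the i.i.d. worst case nor the sign guarantee for the Bayesian position has been derived before.

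In statistics, Shamir (2022) shows that minimum-norm interpolation implicitly reweights observations and can therefore be inconsistent. That is the mechanism behind our examples, and our contribution is to find the exact limit of the damage. Worse-than-chance classification is studied by Kowalczyk and Chapelle (2005). The function $M$ is the bound of Berend and Kontorovich (2012) on the expected missing mass of a finite alphabet, which we extend to arbitrary linear spaces of signals.

The corrected position is itself classical. It is the Bayesian mean-variance rule in the tradition of Klein and Bawa (1976) and Kandel and Stambaugh (1996). It also coincides with the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Guarantees for such forecasters, including those of Forster and Warmuth (2002), bound squared error up to a term that grows with $P/T$. They leave the sign of the expected return open.

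Section 2 sets out the environment and Section 3 the two tools. Section 4 derives the worst case, Section 5 studies strategies that avoid it, and Section 6 concludes. Proofs are in the Appendix.

## 2 Environment

### 2.1 Returns and Signals

We give a signal and the return that follows it the same index.

**Assumption 1** *The pairs $(S_t,R_t)\in\mathbb R^P\times\mathbb R$, $t=1,\dots,T+1$, are i.i.d. with finite second moments.*

We call their common law a *market*. The first $T$ pairs are the training sample, and the investor trades $(S,R)=(S_{T+1},R_{T+1})$. The conditional mean $f(x)=E[R\mid S=x]$ need not be linear.

**Assumption 2** *$E[R^2\mid S]\ge 1$ and $|f(S)|\le\mu$, where $0<\mu\le 1$.*

This holds when returns are scaled to unit conditional second moment and conditional Sharpe ratios are bounded by $\mu$. It is needed only for the worst-case calculation.

### 2.2 Positions and Performance

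A position $\pi$ is a function of the training sample and of $S$. We use the uncentered Sharpe ratio of KMZ:

$$
\mathcal E(\pi)=E[\pi R],\qquad \mathcal V(\pi)=E[(\pi R)^2],\qquad SR(\pi)=\mathcal E(\pi)/\sqrt{\mathcal V(\pi)}.
$$

Expectations include the training sample, so these are the moments that a long rolling backtest estimates. Statements about $SR$ presume $0<\mathcal V<\infty$. Under Assumption 2, Cauchy–Schwarz gives $|SR(\pi)|\le\mu$ for every $\pi$.

For shrinkage $z>0$, put $\lambda=zT$ and $A=\lambda I+\sum_{t\le T}S_tS_t'$. The ridge position is

$$
\hat\pi=S'A^{-1}\sum_{t\le T}S_tR_t .
$$

The hat matrix of the first $n$ observations is

$$
H^{(n)}_{st}=S_s'\Big(\lambda I+\sum_{r\le n}S_rS_r'\Big)^{-1}S_t,\qquad 0\preceq H^{(n)}\preceq I.
$$

The *hat value* $h=H^{(T+1)}_{T+1,T+1}$ measures how unusual the current signal is. By the Sherman–Morrison formula,

$$
\tilde\pi:=\frac{\hat\pi}{1+S'A^{-1}S}=(1-h)\,\hat\pi=\sum_{t\le T}H^{(T+1)}_{T+1,t}R_t .\tag{2}
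$$

With prior $\beta\sim N(0,\lambda^{-1}I)$ and standard normal errors, $\hat\pi$ is the predictive mean of $R$ and $1+S'A^{-1}S$ is its predictive variance. We therefore call $\tilde\pi$ the *Bayesian position*. In the ridgeless case $z=0$, we define $\hat\pi$, $H^{(n)}$, and $\tilde\pi$ by their limits as $z\downarrow0$.

## 3 Hat Matrices and Missing Mass

### 3.1 A Sum of Squares

The off-diagonal entries of a hat matrix can have either sign. On average, however, they form a positive semi-definite kernel.

**Lemma 1** *Under Assumption 1, for $2\le n\le T+1$ and $\lambda\ge0$,*

$$
E\big[H^{(n)}_{12}R_1R_2\big]\ge 0 .
$$

*For $\lambda>0$, let $B=\lambda I+\sum_{t=3}^nS_tS_t'$, $w_t=(1+S_t'B^{-1}S_t)^{-1/2}$, and $v_t=w_tB^{-1/2}S_t$. Then*

$$
E\big[H^{(n)}_{12}R_1R_2\big]=\sum_{k=0}^\infty E\,\Big\|E\big[R_1w_1\,v_1^{\otimes(2k+1)}\,\big|\,B\big]\Big\|^2 .\tag{3}
$$

### 3.2 In-sample Versus Out-of-sample Returns

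Think of $F_t$ as the returns on $P$ managed portfolios, and of $b$ as weights chosen after seeing the sample. The next result bounds how much any such choice can flatter itself.

**Proposition 1** *Let $F,F_1,\dots,F_T$ be i.i.d. in $\mathbb R^P$ with finite second moments. Let $b$ be a random vector such that $(b,F_1,\dots,F_T)$ is independent of $F$. Whenever the right side is finite,*

$$
\bigg|E\Big[\frac1T\sum_t b'F_t\Big]-E[b'F]\bigg|\le\sqrt{M\Big(\frac{P+1}{T}\Big)}\left(\sqrt{E\Big[\frac1T\sum_t(b'F_t)^2\Big]}+\sqrt{E\big[(b'F)^2\big]}\right).\tag{4}
$$

To see where $M$ comes from, suppose $P$ states each have probability $q/P$. Let $F$ be the vector of their indicators, and let $b$ indicate the states that the sample missed. Both in-sample terms vanish. Both $E[b'F]$ and $E[(b'F)^2]$ equal the expected missing mass $q(1-q/P)^T\to qe^{-q/c}$. The constant in (4) therefore cannot be improved asymptotically. The proposition says that no other distribution and no other choice of weights is worse.

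## 4 Worst-case Performance of Ridge Timing

### 4.1 Where Losses Come From

Write $A_{-t}=A-S_tS_t'$. The ridge position can be expressed as

$$
\hat\pi=\sum_{t\le T}\big(1-H^{(T)}_{tt}\big)\,S'A_{-t}^{-1}S_tR_t .\tag{5}
$$

Each training month is discounted according to its hat value, while the traded month is not. This matters only if hat values vary.

**Proposition 2** *Under Assumption 1, for $z>0$,*

$$
SR(\hat\pi)\ge-\sqrt{\operatorname{Var}(h)\big/E[(1-h)^2]} .
$$

Under the KMZ conditions on signals, $S'A^{-1}S$ converges in probability to a finite constant $\xi(z;c)$ for each $z>0$ (their Proposition 2 and Lemma 2). The bound then tends to zero. With such signals, the limiting Sharpe ratio is nonnegative for any coefficient vector, any nonlinearity, and any heteroskedasticity.

### 4.2 The Exact Worst Case

**Theorem 3 (Downside of Complexity)** *Fix $z\ge0$ and $\mu\in(0,1]$.*

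*(i) Under Assumptions 1 and 2, for all $P$ and $T$,*

$$
SR(\hat\pi)\ \ge\ -\mu\sqrt{M\big((P+1)/T\big)} .
$$

*(ii) As $P,T\to\infty$ with $P/T\to c\in(0,\infty)$, the infimum of $SR(\hat\pi)$ over these markets converges to $-\mu\sqrt{M(c)}$. The limit is the same over finite-state markets with $R\in\{-1,1\}$, $E[R]=0$, $E[S]=0$, and $f$ exactly linear.*

**Table 1:** Worst-case Sharpe Ratio as a Multiple of $\mu$

| Complexity $c$ | 0.1 | 0.5 | 1 | 2 | 10 | 1000 |
|---|---|---|---|---|---|---|
| $-\sqrt{M(c)}$ | −0.19 | −0.43 | −0.61 | −0.78 | −0.95 | −0.9995 |

The worst market has rare *quiet* months and many types of *active* months. In a quiet month, one common signal is slightly positive, all others are zero, and the expected return is $-\mu$. In an active month, the common signal equals one, a signal specific to the month's type switches on, and the expected return is $\mu$.

The regression explains every active month with its specific signal. It therefore learns the common coefficient from quiet months alone, and that coefficient is negative. Whenever a new type of active month arrives, the strategy takes a large short position in an asset with positive expected return. The probability of a new type is the missing mass.

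The Appendix also arranges these signals in nested sets within a single market, with Sharpe ratio approaching $-\mu e^{-1/(2c)}$. In that market, the ridgeless Sharpe ratio falls as the model grows.

The theorem concerns a penalty fixed in advance. For $z>0$, the worst market uses signals large enough to make that penalty ineffective. There is thus no conflict with the monotonicity theorem of KMZ, which imposes their distributional assumptions and tunes $z$ to the true model.

### 4.3 Random Fourier Features

One might hope that random features rule out such markets. Following Rahimi and Recht (2007) and KMZ, map predictors $G\in\mathbb R^d$ into

$$
S=\sqrt{2/P}\,\big(\sin(\gamma\omega_i'G),\ \cos(\gamma\omega_i'G)\big)_{i\le P/2},\qquad \omega_i\sim\text{i.i.d. }N(0,I).\tag{6}
$$

We condition on the frequencies and do not rescale the features within the training window.

**Proposition 4** *Let $d\ge3$, $\gamma>0$, $\mu\in(0,1]$, and $\eta>0$. For every sufficiently large $T$, there is a finite-state law of $(G,R)$ with $R\in\{-1,1\}$ and $|E[R\mid G]|=\mu$ for which the ridgeless strategy satisfies*

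$$
\lim_{P\to\infty}SR(\hat\pi)<-\mu+\eta
$$

*for almost every sequence of frequencies.*

An investor who knew this market would earn Sharpe ratio $\mu$. The infinitely wide model earns almost exactly the opposite.

## 5 Timing Without Expected Losses

### 5.1 The Bayesian Position

By (2), the Bayesian position discounts the traded month just as ridge discounts training months.

**Theorem 5 (No Expected Loss)**

*(i) Under Assumption 1, $\mathcal E(\tilde\pi)\ge0$ for all $P$, $T$, and $z\ge0$.*

*(ii) Suppose also that $z>0$ and that $S$ takes values in a Borel set $\mathcal X$ disjoint from $-\mathcal X$. Then $\mathcal E(\tilde\pi)>0$ unless $E[R\mid S]=0$ almost surely. The condition holds if one signal is a nonzero constant. It also holds for almost every draw of the features (6) with at least $d+1$ frequencies, and in that case $E[R\mid S]=E[R\mid G]$.*

*(iii) Fix $T\ge1$, $z>0$, and a continuous $\phi:[0,1)\to\mathbb R$. Then $\mathcal E(\phi(h)\hat\pi)\ge0$ in every market of every dimension if and only if $\phi(h)=k(1-h)$ for some $k\ge0$.*

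Part (ii) may seem too strong for a linear regression. The explanation is that the predictive variance makes the position nonlinear in the signals, and (3) collects a nonnegative profit from every odd power of them. As in the consistent specification tests of Bierens (1982), no conditional mean escapes all of these moments. The profit from purely nonlinear predictability may be small, but it is positive even with $T=1$.

Part (iii) shows that the guarantee is not a general reward for caution. Discounting more heavily, for example by $(1-h)^2$, brings the losses back.

In the KMZ environment, the factor $1-h$ converges to the constant $1/(1+\xi(z;c))$. There the correction is asymptotically just a change of scale.

### 5.2 Expected Returns and Model Size

The mismatch in (5) can also be repaired from the other side, by removing the discount on training months. This gives the leave-one-out position

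$$
\check\pi=\sum_{t\le T}S'A_{-t}^{-1}S_tR_t .
$$

**Proposition 6** *Under Assumption 1, for $z>0$ and $\theta=E[R\,S]$,*

$$
\mathcal E(\check\pi)=T\,\theta'E[A_{-1}^{-1}]\,\theta .
$$

*This expected return is nonnegative and nonincreasing in $z$, and it never falls when signals are added.*

For this strategy, the KMZ pattern of expected returns rising with complexity and falling with shrinkage holds in finite samples, for any market and any ordering of the signals. Sharpe ratios need not follow, because useless signals still add volatility.

## 6 Conclusion

A positive expected return is not a property of least squares. In a stable market with a correctly specified model, ridge timing can lose, and its worst Sharpe ratio is determined by the probability that the next month is of a type the sample has missed. A very negative $R^2$ can therefore reflect a wrong sign as well as a wrong scale. Dividing by the predictive variance excludes this possibility.

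Our worst-case markets are constructed, and we make no claim that equity data resemble them. Proposition 2 suggests a diagnostic, since the dispersion of hat values can be estimated from the signals alone. Persistent signals, cross-validated shrinkage, and the exact worst case without volatility standardization remain open.

# APPENDIX

## A Proofs for Section 3

**Proof of Lemma 1.** Let $\lambda>0$, $y_t=B^{-1/2}S_t$, and $Y=[y_1,y_2]$. The upper-left $2\times2$ block of $H^{(n)}$ is $Y'(I+YY')^{-1}Y=I-(I+Y'Y)^{-1}$. Since $\|v_t\|<1$,

$$
H^{(n)}_{12}=\frac{y_1'y_2}{(1+\|y_1\|^2)(1+\|y_2\|^2)-(y_1'y_2)^2}=\frac{w_1w_2\,v_1'v_2}{1-(v_1'v_2)^2}=w_1w_2\sum_{k\ge0}(v_1'v_2)^{2k+1}.
$$

All terms have the same sign, so the partial sums are bounded in absolute value by $|H^{(n)}_{12}|\le1$. We may therefore multiply by $R_1R_2$ and integrate term by term. Given $B$, the first two observations are i.i.d., and $(v_1'v_2)^j=\langle v_1^{\otimes j},v_2^{\otimes j}\rangle$. This gives (3). The case $\lambda=0$ follows by dominated convergence. □

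The function $M$ is increasing and concave. Indeed, its two branches agree in value and slope at $c=1$, and $e^{-1/c}$ is concave for $c\ge1/2$. Write $M_*=M((P+1)/T)$ and

$$
\Sigma=E[FF'],\qquad \hat\Sigma=\frac1T\sum_tF_tF_t',\qquad \Delta=\frac1T\sum_tF_t-E[F].
$$

**Lemma 2** *If $\Sigma$ is invertible, then for every $\nu>0$,*

$$
Q:=E\big[\Delta'(\Sigma+\hat\Sigma/\nu)^{-1}\Delta\big]\le(1+\nu)M_* .
$$

**Proof of Lemma 2.** We handle one observation at a time, as in the analysis of the randomized Kaczmarz method (Strohmer and Vershynin, 2009), but we reweight the states at each step. In Steps 1–3, $F$ has finite support $\mathcal F$.

*Step 1: Weights.* Given $q:\mathcal F\to[0,1]$, set $W_0\equiv1$. For $j=0,\dots,T-1$, define

$$
\ell_j(x)=x'E[W_j(F)FF']^{-1}x,\qquad \tau_j=W_j\ell_j,\qquad W_{j+1}=W_j\exp\Big(\frac{q}{1+\tau_j}\Big).
$$

Taking a trace shows that $E[\tau_j(F)]=P$.

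The map $q\mapsto\max\{0,\,1-\nu(W_T-1)\}$ sends the cube $[0,1]^{\mathcal F}$ continuously into itself. Let $q$ be a fixed point, which exists by Brouwer's theorem. If $q(x)=0$, then $W_T(x)=1$ and the map returns $1$ at $x$, a contradiction. Hence $q>0$ and $W_T>1$ everywhere, so

$$
0<q<1,\qquad 1-q=\nu(W_T-1).\tag{7}
$$

Put $d_j=W_{j+1}-W_j$. The bound $e^y-1\le y/(1-y)$ for $0\le y<1$, together with (7), gives

$$
d_j\ell_j\le\frac{q\,\tau_j}{1-q+\tau_j}\le q,\qquad \sum_{j=0}^{T-1}\frac{d_j}{1-q}=\frac1\nu .\tag{8}
$$

*Step 2: A martingale inequality.* Let $a=(\Sigma+\hat\Sigma/\nu)^{-1}\Delta$ and $g(x)=a'x$. We have $Q=E[2a'\Delta-a'\Sigma a-a'\hat\Sigma a/\nu]$. Since $a$ is symmetric in $F_1,\dots,F_T$, completing squares yields

$$
Q=1+\nu-E\big[(1+g(F))^2\big]-\nu^{-1}E\big[(\nu-g(F_1))^2\big].\tag{9}
$$

Let $a_j=E[a\mid F_{j+1},\dots,F_T]$ for $j=0,\dots,T$, so that $a_0=a$ and $a_T=E[a]$. Put $g_j(x)=a_j'x$, $\delta_j=g_j-g_{j+1}$, and

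$$
U_j=E\big[(1+g_j(F))^2+(W_j(F)-1)(\nu-g_j(F))^2\big].
$$

Given $(F,F_{j+2},\dots,F_T)$, the variable $\delta_j(F)$ has mean zero. Therefore

$$
U_{j+1}-U_j=E\big[d_j(F)(\nu-g_{j+1}(F))^2\big]-E\big[W_j(F)\delta_j(F)^2\big].\tag{10}
$$

Since $a_{j+1}$ is independent of $F_{j+1}$, we may replace $F$ by $F_{j+1}$ in the first term. Pointwise, by Cauchy–Schwarz,

$$
d_j(\nu-g_{j+1})^2=d_j(\nu-g_j+\delta_j)^2\le\frac{d_j}{1-q}(\nu-g_j)^2+\frac{d_j}{q}\,\delta_j^2 .
$$

Also by Cauchy–Schwarz, for every $x$,

$$
\delta_j(x)^2\le\ell_j(x)\,(a_j-a_{j+1})'E[W_j(F)FF'](a_j-a_{j+1}).
$$

With the first part of (8), this shows that the expectation of $(d_j/q)\delta_j^2$ at $F_{j+1}$ is at most $E[W_j(F)\delta_j(F)^2]$. That is the term subtracted in (10).

Next, $g_j(F_{j+1})=E[g(F_{j+1})\mid F_{j+1},\dots,F_T]$. Conditional Jensen and the symmetry of $a$ then give

$$
U_{j+1}-U_j\le E\Big[\frac{d_j(F_1)}{1-q(F_1)}\,(\nu-g(F_1))^2\Big].
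$$

Sum over $j$, and use $U_0=E[(1+g(F))^2]$, the second part of (8), and (9). The result is

$$
U_T\le1+\nu-Q .\tag{11}
$$

*Step 3: The missing mass.* For every real $y$,

$$
(1+y)^2+(W_T-1)(\nu-y)^2\ge(1+\nu)^2\,\frac{W_T-1}{W_T}=(1+\nu)\Big(1-\frac q{W_T}\Big),
$$

where the equality uses (7). Combining this with (11) gives $Q\le(1+\nu)E[q(F)/W_T(F)]$.

Let $\bar c=T^{-2}\sum_{j=0}^{T-1}(1+\tau_j)$. The inequality of arithmetic and harmonic means gives $\sum_j(1+\tau_j)^{-1}\ge1/\bar c$, so

$$
q/W_T\le q\,e^{-q/\bar c}\le M(\bar c).
$$

Since $E[\bar c(F)]=(P+1)/T$ and $M$ is concave, $Q\le(1+\nu)M_*$.

*Step 4: General laws.* Choose measurable maps $\psi_n$ with finite range such that $\psi_n(x)\to x$ and $\|\psi_n(x)\|\le\|x\|$. The first two moments of $\psi_n(F)$ converge to those of $F$, so its second moment matrix is eventually invertible. The corresponding nonnegative quadratic forms converge pointwise, and Fatou's lemma completes the proof. □

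**Proof of Proposition 1.** By restricting to the range of $\Sigma$ and using the monotonicity of $M$, we may assume that $\Sigma$ is invertible. Let $x^2=E[b'\Sigma b]$ and $y^2=E[b'\hat\Sigma b]$, with $x,y\ge0$. Cauchy–Schwarz and Lemma 2 give

$$
\big(E[b'\Delta]\big)^2\le M_*(1+\nu)(x^2+y^2/\nu).
$$

The infimum of the right side over $\nu>0$ is $M_*(x+y)^2$. □

## B Proofs for the Worst Case

By (2), symmetry, and Lemma 1,

$$
E[(1-h)\hat\pi R]=T\,E\big[H^{(T+1)}_{12}R_1R_2\big]\ge0.\tag{12}
$$

In this section, $\mathcal E$ and $\mathcal V$ refer to $\hat\pi$.

**Proof of Proposition 2.** For $k\ge0$, (12) and Cauchy–Schwarz give

$$
\mathcal E\ge E\big[(1-k(1-h))\hat\pi R\big]\ge-\sqrt{E[(1-k(1-h))^2]}\,\sqrt{\mathcal V}.
$$

Take $k=E[1-h]/E[(1-h)^2]$. □

**Proof of Theorem 3(i).** Suppose $SR(\hat\pi)=-\rho<0$. Let $\mathbf f=(f(S_t))_{t\le T}$ and $H=H^{(T)}$. Define

$$
\mathcal I=T^{-1}E[\mathbf f'H\mathbf f],
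$$

the expected in-sample return of a regression fitted to $\mathbf f$.

*Step 1: A large loss forces a large in-sample return.* Assumption 2 gives $E[\hat\pi^2]\le\mathcal V$. By (12),

$$
\rho\sqrt{\mathcal V}=-\mathcal E\le-E[h\hat\pi f(S)]\le\sqrt{E[h^2f(S)^2]}\,\sqrt{\mathcal V}.
$$

Consequently,

$$
\rho^2\le E[hf(S)^2]=E\big[H^{(T+1)}_{11}f(S_1)^2\big]\le E\big[H_{11}f(S_1)^2\big]\le\mathcal I.\tag{13}
$$

The middle inequality holds because deleting an observation cannot lower the remaining hat values. The last holds because the off-diagonal terms of $\mathcal I$ are nonnegative, by Lemma 1 applied to the pairs $(S_t,f(S_t))$.

*Step 2: The two cannot both be large.* Apply Proposition 1 with $F_t=f(S_t)S_t$ and $F=f(S)S$, and let $b$ be the ridge coefficient fitted to $\mathbf f$. Then $b'S=E[\hat\pi\mid S_1,\dots,S_T,S]$, so

$$
E[b'F]=\mathcal E,\qquad E[(b'F)^2]\le\mu^2E[\hat\pi^2]\le\mu^2\mathcal V .
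$$

In sample, $b'F_t=f(S_t)(H\mathbf f)_t$. Since $H^2\preceq H$,

$$
E\Big[\frac1T\sum_tb'F_t\Big]=\mathcal I,\qquad E\Big[\frac1T\sum_t(b'F_t)^2\Big]\le\mu^2\mathcal I .
$$

By (13) and (4),

$$
\rho\big(\sqrt{\mathcal I}+\sqrt{\mathcal V}\big)\le\mathcal I-\mathcal E\le\mu\sqrt{M_*}\,\big(\sqrt{\mathcal I}+\sqrt{\mathcal V}\big).
$$

Hence $\rho\le\mu\sqrt{M_*}$. □

**Proof of Theorem 3(ii).** By part (i), it suffices to construct markets that approach the bound. First let $z=0$. Put $n=P-1$, $q=\min\{c,1\}$, $p=T^{-1/2}$, and $u=(1-p)q/n$. Let $\zeta_1,\dots,\zeta_n$ be an orthogonal basis of $\mathbb R^n$, and let $\delta>0$. Returns take the values $\pm1$, with states as follows.

| State | Probability | Signal | $f$ |
|---|---|---|---|
| Quiet | $p$ | $(\delta,0)$ | $-\mu$ |
| Active, type $j\le n$ | $u$ | $(1,\zeta_j)$ | $\mu$ |
| Idle | $1-p-nu$ | $0$ | $0$ |

The $P$ nonzero signal vectors are linearly independent. It follows that $f$ is linear and that ridgeless regression fits the average training return in each visited non-idle state.

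Let $D$ be the average training return in the quiet state, with $D=0$ if that state is not visited. Let $N$ be the event that the traded state is active and of a type absent from the training sample.

If the quiet state is visited, the first coefficient is $D/\delta$. The minimum-norm solution lies in the span of the visited signals, so its other $n$ coordinates are orthogonal to every unvisited $\zeta_j$. Hence $\hat\pi=D/\delta$ on $N$, and $|\hat\pi|\le1$ off $N$. If the quiet state is not visited, the coefficients do not depend on $\delta$. In both cases, $\delta\hat\pi\to D\mathbf 1_N$ as $\delta\downarrow0$.

There are finitely many outcomes, and their probabilities do not depend on $\delta$. Therefore

$$
\lim_{\delta\downarrow0}SR(\hat\pi)=\frac{\mu\,E[D\mathbf 1_N]}{\sqrt{E[D^2\mathbf 1_N]}} .\tag{14}
$$

As $T\to\infty$, we have $pT\to\infty$, so the bounded variable $D$ converges in probability to $-\mu$. Also,

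$$
\Pr(N)=nu(1-u)^T\to qe^{-q/c}=M(c).
$$

Thus (14) converges to $-\mu\sqrt{M(c)}$.

For $z>0$, multiplying all signals by $K$ is equivalent to using the penalty $z/K^2$. Letting $K\to\infty$ for fixed $T$ and $\delta$ recovers the ridgeless Sharpe ratio. Finally, multiply each pair $(S_t,R_t)$ by an independent fair sign. This preserves $\hat\pi R$ and the linearity of $f$, and it makes $E[S]$ and $E[R]$ zero. □

For the nested version mentioned in Section 4.2, take $q=1$ and give each active month a uniform label in $[0,1]$. Use the first $n=2^k$ Walsh functions of the label as the specific signals. Their value vectors on the $n$ dyadic intervals form an orthogonal basis, so (14) applies at every $k$ within one market. At any finite set of model sizes proportional to $T$, a small enough $\delta$ then gives Sharpe ratios $-\mu e^{-T/(2n)}+o(1)$.

**Proof of Proposition 4.** By rescaling $G$ and padding it with zeros, we may take $\gamma=1$ and $d=3$. Put $p=T^{-1/2}$ and $n=T^2$. The market has two kinds of states:

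- Two quiet states $a_\pm=(\pm\delta,0,0)$, each with probability $p/2$ and expected return $\mp\mu$.
- Active states $x_j=(1,\,r\cos(2\pi j/n),\,r\sin(2\pi j/n))$ for $j\le n$, each with probability $(1-p)/n$ and expected return $\mu$.

As $P\to\infty$, inner products of the features at these states converge almost surely to the Gaussian kernel $k(x,y)=e^{-\|x-y\|^2/2}$. Its Gram matrices at distinct points are invertible. So $\hat\pi$ converges to the function of minimum kernel norm that interpolates the average returns in the visited states. We work with this limit.

Suppose both quiet states are visited. Let $D$ be half the difference between the average returns at $a_+$ and $a_-$. The interpolation constraints prescribe

$$
\frac{\hat\pi(a_+)-\hat\pi(a_-)}{2\delta}=\frac D\delta,
$$

together with bounded values for $(\hat\pi(a_+)+\hat\pi(a_-))/2$ and for $\hat\pi(x_j)$ at each visited $x_j$. As $\delta\downarrow0$, the representers of these functionals converge in kernel norm to

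$$
\psi(x)=x^{(1)}e^{-\|x\|^2/2},\qquad k(\cdot,0),\qquad k(\cdot,x_j),
$$

where $x^{(1)}$ is the first coordinate of $x$.

Their Gram matrix is $I+\Gamma_r$, with $\Gamma_r\to0$ as $r\to\infty$. In the column of $\Gamma_r$ belonging to $\psi$, every entry is $0$ or $\epsilon_r=e^{-(1+r^2)/2}$. For large $r$, it follows that $\delta\hat\pi\to D\varphi_r$, where $\varphi_r-\psi$ is a combination of the representers with coefficients $O(\epsilon_r)$. At an unvisited $x_i$, we have $\psi(x_i)=\epsilon_r$ and every representer is $o(1)$. Hence $\varphi_r(x_i)/\epsilon_r\to1$. At visited states, $|\hat\pi|\le1$.

If at most one quiet state is visited, the Gram matrix of the visited states stays invertible as $\delta\downarrow0$. Then $\delta\hat\pi\to0$, and we set $D=0$.

With $N$ as before, we have shown that

$$
\lim_{r\to\infty}\lim_{\delta\downarrow0}\delta\hat\pi/\epsilon_r=D\mathbf 1_N .
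$$

The Sharpe ratio therefore approaches the right side of (14). As $T\to\infty$, $D\to-\mu$ in probability and $\Pr(N)\to1$, so that expression tends to $-\mu$. □

## C Proofs for the Corrected Strategies

**Proof of Theorem 5.** Part (i) is (12).

*Part (ii).* Suppose $\mathcal E(\tilde\pi)=0$. By (3) and (12), there is a fixed positive definite $B$ for which all odd moments of the finite signed measure

$$
\sigma(C)=E\big[R_1w_1\mathbf 1\{v_1\in C\}\big]
$$

vanish. So $\sigma$ and its reflection through the origin have the same moments. Both are supported in the closed unit ball, so they are equal by the Weierstrass approximation theorem.

The map $S_1\mapsto v_1$ is an odd homeomorphism onto the open unit ball. Since $\mathcal X$ and $-\mathcal X$ are disjoint, $\sigma$ and its reflection are concentrated on disjoint sets. Hence $\sigma=0$. As $w_1>0$, this means $f(S_1)=0$ almost surely.

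The condition is immediate when one signal is a nonzero constant. For the features (6), let $\Omega$ be the $(d+1)\times d$ matrix of the first $d+1$ frequencies. If $S(G)=\pm S(\bar G)$, then $\gamma\Omega(G-\bar G)\in\pi\mathbb Z^{d+1}$. Almost surely, $\Omega$ has full column rank and its range contains none of the countably many nonzero lattice points. This forces $G=\bar G$. Because $\|S\|=1$, the feature map is injective and its range contains no antipodal pair.

*Part (iii).* Sufficiency follows from part (i). For necessity, rescale the signals so that $\lambda=1$. Draw each pair from a finite-state law $L$ with probability $p$, and set it to $(0,0)$ otherwise. As $p\downarrow0$, the expected return is $Tp^2J+O(p^3)$, where

$$
J=E\Big[\phi\Big(\frac{\xi}{1+\xi}\Big)\frac{S'S_1}{1+\|S_1\|^2}\,RR_1\Big],\qquad \xi=\|S\|^2-\frac{(S'S_1)^2}{1+\|S_1\|^2},
$$

and the two pairs are independent draws from $L$. So $J\ge0$ for every $L$.

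Fix $a>0$ and real numbers $r_0,r_1$. Under $L$, let the pair equal $(\epsilon e_1,r_0)$ with probability $1/2$. Otherwise let it equal $(\epsilon e_1+\sqrt a\,e_i,\ r_1)$, with $i$ uniform on $\{2,\dots,P\}$.

Unless both draws select the same $i$, we have $S'S_1=\epsilon^2$. That exceptional event contributes $O(1/P)$ to $J$. Let $P\to\infty$, divide by $\epsilon^2/4$, and let $\epsilon\downarrow0$. This gives

$$
\Big(\phi(0)\,r_0+\phi\Big(\frac a{1+a}\Big)r_1\Big)\Big(r_0+\frac{r_1}{1+a}\Big)\ge0\qquad\text{for all }r_0,r_1 .
$$

The first linear form must therefore be a nonnegative multiple of the second. Thus $\phi(0)\ge0$ and $\phi(a/(1+a))=\phi(0)/(1+a)$ for all $a>0$, which is the claim. □

**Proof of Proposition 6.** The variables $R\,S$, $R_tS_t$, and $A_{-t}$ are independent, and $\|A_{-t}^{-1}\|\le1/\lambda$. This gives the formula. For each realization of the sample,

$$
\theta'A_{-1}^{-1}\theta=\max_b\ \big(2b'\theta-b'A_{-1}b\big).
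$$

The maximum is nonnegative and nonincreasing in $z$. Deleting signals restricts $b$ to a coordinate subspace, which cannot raise it. □
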